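\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Signs}{\{-1,1\}^d}
\newcommand{\CI}{\inf[q\mid\sigma]}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Conditional Infimum and Block-Signed Form:\\ a One-Dimensional Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quadratic function can be minimized with the squares of its variables held fixed. A theorem of Chancelier and De Lara states that the resulting value function, the conditional infimum, is convex if and only if the coefficients can be put in block-signed form. We give a short, self-contained proof. For necessity, we vary a single coordinate and use the fact that a convex function has no concave corner. This replaces the covering argument and the second-order analysis of the original proof, and it closes a gap there. The associated hidden convexity theorem follows in a few lines.
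\end{abstract}

\section{Introduction}

Some nonconvex quadratic minimization problems become convex when the squares of the variables are taken as new unknowns. Squaring forgets signs, so the new objective function is a minimum over $2^d$ sign vectors, and one has to decide when this minimum is convex. Chancelier and De Lara answer the question in \cite[\S3.1.3]{CDL26}: convexity holds exactly when the matrix and the vector of the quadratic function can be put in what they call block-signed form. From this equivalence, an earlier version of which is in \cite[\S4.2.1]{CDL21}, they derive their hidden convexity theorem \cite[\S3.2.1]{CDL26}.

Sufficiency is the easy direction. Sign conditions of this kind are known to make semidefinite relaxations exact, by the work of Zhang~\cite{Zhang}, Kim and Kojima~\cite{KK}, and Sojoudi and Lavaei~\cite{SL}; they are a form of Harary's balance for signed graphs~\cite{Harary}. The difficulty lies in necessity, for which we know of no general argument besides that of Chancelier and De Lara. Peregudin \cite[Example~3.3]{Peregudin} disproves convexity for one particular $3\times3$ matrix, by evaluating the minimum at three points of a half-line parallel to a coordinate axis.

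In this paper, we show that such half-lines settle the general case. Take a sign vector that is optimal when all the squares equal one, and let the $i$-th square vary. A change in the optimal branch would create a concave corner, which convexity forbids. So the same sign vector remains optimal as the $i$-th square tends to infinity, and this forces it to minimize each term that contains the $i$-th variable. That convexity forbids corners in a finite minimum of smooth functions is classical (see~\cite{CS} for the general theory), and we prove the little that we need.

Sect.~\ref{se:equivalence} contains the definitions and the proof of the equivalence. Sect.~\ref{se:hidden} deduces the hidden convexity theorem, and Sect.~\ref{se:conclusion} concludes. No result from the literature is used in the proofs.

\section{Convexity of the conditional infimum of a quadratic function}
\label{se:equivalence}

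In~\S\ref{ss:definitions}, we recall the objects studied in~\cite{CDL26}. In~\S\ref{ss:theorem}, we state and prove the equivalence. In~\S\ref{ss:comparison}, we compare the two proofs.

We fix an integer $d\geq1$ and write $\RR_+=[0,+\infty[$ and $\RR_{++}=\,]0,+\infty[$. Indices range over $\{1,\ldots,d\}$, and $\sum_{i\neq j}$ runs over ordered pairs. For $\eta\in\Signs$ and $x\in\RR_+^d$, the vector $\eta\cdot\sqrt{x}$ has components $\eta_i\sqrt{x_i}$.

\subsection{Conditional infimum and block-signed form}
\label{ss:definitions}

Given a symmetric $d\times d$ matrix $\Lambda$ and a vector $\delta\in\RR^d$, we set
\[
q(w)=w^{\top}\Lambda w+w^{\top}\delta ,\qquad
\sigma(w)=(w_1^2,\ldots,w_d^2) ,\qquad \forall w\in\RR^d .
\]
The \emph{conditional infimum} of $q$ with respect to $\sigma$ is the function on $\RR^d$ defined by $\CI(x)=\inf\{q(w)\mid\sigma(w)=x\}$. It equals $+\infty$ outside $\RR_+^d$, and
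\begin{equation}
\CI(x)=\min_{\eta\in\Signs}q(\eta\cdot\sqrt{x}) ,\qquad\forall x\in\RR_+^d .
\label{eq:min}
\end{equation}

\begin{definition}[{\cite[\S3.1.2]{CDL26}}]
\label{de:block}
The pair $(\Lambda,\delta)$ can be put in \emph{block-signed form} if the indices split into two disjoint, possibly empty, sets $P$ and $M$ such that
\begin{itemize}
\item $\delta_i\geq0$ for $i\in P$, and $\delta_i\leq0$ for $i\in M$;
\item $\Lambda_{ij}\leq0$ when $i\neq j$ lie in the same set, and $\Lambda_{ij}\geq0$ when they lie in different sets.
\end{itemize}
\end{definition}

Encode the splitting by $\varepsilon_i=-1$ on $P$ and $\varepsilon_i=1$ on $M$. The definition then says that some $\varepsilon\in\Signs$ satisfies
\begin{equation}
\varepsilon_i\delta_i\leq0\quad\text{for all } i ,\qquad
\varepsilon_i\varepsilon_j\Lambda_{ij}\leq0\quad\text{for all } i\neq j .
\label{eq:signs}
\end{equation}
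Finally, we define the function $\widetilde q$ to be $+\infty$ outside $\RR_+^d$, and
\begin{equation}
\widetilde q(x)=\sum_i\Lambda_{ii}x_i-\sum_{i\neq j}|\Lambda_{ij}|\sqrt{x_ix_j}-\sum_i|\delta_i|\sqrt{x_i} ,
\qquad\forall x\in\RR_+^d .
\label{eq:qtilde}
\end{equation}

\subsection{The equivalence}
\label{ss:theorem}

\begin{theorem}[{Chancelier and De Lara \cite[\S3.1.3]{CDL26}}]
\label{th:equivalence}
For any symmetric matrix $\Lambda$ and any vector $\delta$, these two properties are equivalent.
\begin{enumerate}
\item\label{it:convex} The function $\CI$ is convex.
\item\label{it:block} The pair $(\Lambda,\delta)$ can be put in block-signed form.
\end{enumerate}
When they hold, $\CI=\widetilde q$, and this function is proper, convex and lower semicontinuous, with effective domain $\RR_+^d$.
\end{theorem}

\begin{proof}
\noindent$\bullet$ We show that Item~\ref{it:convex} implies Item~\ref{it:block}. Let $\varepsilon$ minimize $q$ over $\Signs$, and fix an index~$i$. Separating in~\eqref{eq:min} the terms that contain the $i$-th variable gives, for $t>0$,
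\[
\CI(1,\ldots,1,t^2,1,\ldots,1)=\Lambda_{ii}t^2+m(t) ,\qquad
m(t)=\min_{\eta\in\Signs}(a_\eta+b_\eta t) ,
\]
where $t^2$ is in position $i$, the number $a_\eta$ does not depend on $t$, and
\[
b_\eta=\eta_i\delta_i+2\sum_{j:\,j\neq i}\eta_i\eta_j\Lambda_{ij} .
\]

The function $m$ is concave and piecewise affine, so its slope drops strictly at any breakpoint. But $h(s)=m(\sqrt s)$ is convex on $\RR_{++}$, by Item~\ref{it:convex} and because $\Lambda_{ii}s$ is linear in~$s$. The left and right derivatives therefore satisfy
\[
m'_-(t)=2t\,h'_-(t^2)\leq2t\,h'_+(t^2)=m'_+(t) ,\qquad\forall t>0 .
\]
Hence there is no breakpoint, and $m$ is affine on $\RR_{++}$.

The affine function $a_\varepsilon+b_\varepsilon t-m(t)$ is nonnegative on $\RR_{++}$ and, by the choice of $\varepsilon$, vanishes at $t=1$. So it is identically zero. Thus $a_\varepsilon+b_\varepsilon t\leq a_\eta+b_\eta t$ for all $\eta$ and all $t>0$, and letting $t\to+\infty$ gives $b_\varepsilon\leq b_\eta$ for all~$\eta$.

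Now choose $\eta_i$ such that $\eta_i\delta_i=-|\delta_i|$, and then each $\eta_j$, $j\neq i$, such that $\eta_i\eta_j\Lambda_{ij}=-|\Lambda_{ij}|$. The inequality $b_\varepsilon\leq b_\eta$ reads
\[
\bigl(\varepsilon_i\delta_i+|\delta_i|\bigr)
+2\sum_{j:\,j\neq i}\bigl(\varepsilon_i\varepsilon_j\Lambda_{ij}+|\Lambda_{ij}|\bigr)\leq0 .
\]
Each bracket is nonnegative, hence zero. As $i$ was arbitrary and $\varepsilon$ does not depend on~$i$, this proves~\eqref{eq:signs}.

\medskip
\noindent$\bullet$ We show that Item~\ref{it:block} implies Item~\ref{it:convex} and the last assertion, by the termwise comparison used in~\cite{CDL26}. If $\varepsilon$ satisfies~\eqref{eq:signs}, then
\begin{equation}
q(\eta\cdot\sqrt x)\geq\widetilde q(x)=q(\varepsilon\cdot\sqrt x) ,
\qquad\forall\eta\in\Signs ,\ \forall x\in\RR_+^d ,
\label{eq:termwise}
\end{equation}
so that $\CI=\widetilde q$ by~\eqref{eq:min}. On $\RR_+^2$, the function $\sqrt{uv}=\inf_{\lambda>0}\frac12(\lambda u+v/\lambda)$ is an infimum of linear functions, hence is concave, and so is $\sqrt u$ on $\RR_+$. By~\eqref{eq:qtilde}, $\widetilde q$ is convex. It is finite and continuous on the closed set $\RR_+^d$ and equals $+\infty$ elsewhere, so it is proper and lower semicontinuous, with effective domain $\RR_+^d$.
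\end{proof}

The first part of the proof uses convexity only along the $d$ half-lines of $\RR_{++}^d$ that pass through $(1,\ldots,1)$ and are parallel to the axes. Convexity along these half-lines is therefore equivalent to convexity on the whole space.

\subsection{Comparison with \cite[\S3.1.3]{CDL26}}
\label{ss:comparison}

The original proof of necessity covers $\RR_{++}^d$ by the regions on which the various sign vectors are optimal. From a minimal subcover, it extracts a ball $B$ on which a single vector $\varepsilon$ is optimal. It then restricts the convex function $B\ni x\mapsto q(\varepsilon\cdot\sqrt x)$ to coordinate axes and planes, and reads~\eqref{eq:signs} from second derivatives. None of these steps is needed above.

The last step also has a gap. For $d\geq2$ the coordinate axes do not meet $B$, and convexity on $B$ alone does not imply~\eqref{eq:signs}, as the next example shows.

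\begin{example}
Let $d=2$ and $q(w)=w_1w_2-3w_1-3w_2$. The signs of $\delta=(-3,-3)$ force $\varepsilon=(1,1)$ in~\eqref{eq:signs}, while $\Lambda_{12}=1/2>0$. So the pair cannot be put in block-signed form.

With $r_k=\sqrt{x_k}$, the values in~\eqref{eq:min} for $\eta=(1,-1)$, $(-1,1)$ and $(-1,-1)$ exceed the value for $\eta=(1,1)$ by $2r_2(3-r_1)$, $2r_1(3-r_2)$ and $6(r_1+r_2)$. Therefore
\[
\CI(x)=\sqrt{x_1x_2}-3\sqrt{x_1}-3\sqrt{x_2} ,\qquad\forall x\in\,]0,9[^2 .
\]
The Hessian at $(1,1)$ is $\frac14\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, which is positive definite. So there is a ball on which one sign vector is optimal and $\CI$ is convex, although~\eqref{eq:signs} fails.

The proof in~\S\ref{ss:theorem} locates the obstruction: for $i=1$, we have $m(t)=\min\{-3-2t,\,3-4t\}$, so $s\mapsto\CI(s,1)$ has a concave corner at $s=9$.
\end{example}

\section{Hidden convexity in quadratic minimization problems}
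\label{se:hidden}

The sufficient condition for hidden convexity in~\cite{CDL26} can be read directly from~\eqref{eq:termwise}.

\begin{theorem}[{Chancelier and De Lara \cite[\S3.2.1]{CDL26}}]
\label{th:hidden}
Suppose that $(\Lambda,\delta)$ can be put in block-signed form, and let $\varepsilon\in\Signs$ satisfy~\eqref{eq:signs}. For any convex function $\phi\colon\RR_+^d\to\RR\cup\{+\infty\}$, we have
\[
\inf_{w\in\RR^d}\bigl(q(w)+\phi(\sigma(w))\bigr)
=\inf_{x\in\RR_+^d}\bigl(\widetilde q(x)+\phi(x)\bigr) ,
\]
and the right-hand side is a convex program. Moreover,
\[
x^*\in\argmin_{x\in\RR_+^d}\bigl(\widetilde q(x)+\phi(x)\bigr)
\implies
\varepsilon\cdot\sqrt{x^*}\in\argmin_{w\in\RR^d}\bigl(q(w)+\phi(\sigma(w))\bigr) .
\]
\end{theorem}

\begin{proof}
Set $F=q+\phi\circ\sigma$ on $\RR^d$ and $G=\widetilde q+\phi$ on $\RR_+^d$. The function $G$ is convex by Theorem~\ref{th:equivalence}. By~\eqref{eq:termwise},
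\[
F(w)\geq G(\sigma(w)) ,\quad\forall w\in\RR^d ,\qquad
F(\varepsilon\cdot\sqrt x)=G(x) ,\quad\forall x\in\RR_+^d .
\]
The first relation gives $\inf F\geq\inf G$, and the second gives the reverse inequality. If $x^*$ minimizes $G$, then $F(\varepsilon\cdot\sqrt{x^*})=G(x^*)=\inf G=\inf F$.
\end{proof}

\section{Conclusion}
\label{se:conclusion}

We have proved in full the theorem of Chancelier and De Lara relating convexity of the conditional infimum to block-signed form, together with its consequence for quadratic minimization. The necessity of block-signed form reduces to a fact in one variable: a finite minimum of affine functions of $\sqrt s$ is convex in $s>0$ only if one of them attains the minimum everywhere.

\end{document}
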